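\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem*{question*}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\MVEE}{\mathrm{MVEE}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\TSDP}{T_{\mathrm{SDP}}}

\title{Learning Confidence Ellipsoids by Rounding a Convex Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of covering most of $n$ arbitrary points in $\R^d$ by an ellipsoid of small volume. Suppose that an ellipsoid of condition number at most $\beta$ misses only an $\alpha$ fraction of the points. Gao, Shan, Srinivas and Vijayaraghavan showed that for every $\gamma\in(0,1)$ one can efficiently find an ellipsoid that is at most $(4\beta)^{2\gamma(d+1)}$ times as large and misses an $O(\alpha/\gamma)$ fraction.

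We give a short proof of this theorem by threshold rounding. Each point gets a variable $x_i\in[0,1]$ and is pulled toward the origin by the factor $(4\beta)^{-x_i}$. By Cauchy--Schwarz, the log-volume of the smallest ellipsoid around the shrunken points is convex in $x$. We minimize it subject to $\sum_i x_i\le\alpha n$ and keep the points with $x_i\le\gamma$. The analysis needs no dual program, optimality conditions, Brascamp--Lieb inequality or iterative outlier removal, and the algorithm is deterministic.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A confidence set is useful when it is small and still holds most of the probability mass. For ellipsoidal confidence sets, uniform convergence reduces the task of learning such a set to a geometric problem about the sample. Given points $A=\{a_1,\dots,a_n\}\subset\R^d$, counted with multiplicity, and a miscoverage rate $\alpha\in(0,1)$, we want to solve
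\begin{equation}\label{eq:problem}
\min_{E\text{ ellipsoid}}\ \vol(E)\qquad\text{s.t.}\quad |E\cap A|\ge(1-\alpha)n .
\end{equation}
The solution is Rousseeuw's minimum volume ellipsoid estimator~\cite{Rou85}. If no point may be missed, it is the minimum volume enclosing ellipsoid $\MVEE(A)$, which a standard semidefinite program (SDP) computes in polynomial time~\cite{Kha96,Tod16}. The difficulty lies in choosing which points to give up.

Gao, Shan, Srinivas and Vijayaraghavan~\cite{GSSV25} observed that \eqref{eq:problem} is NP-hard to approximate within any factor. They then obtained a bicriteria guarantee against \emph{$\beta$-conditioned} ellipsoids, those whose longest axis is at most $\beta$ times the shortest. Their algorithm repeatedly solves the dual of the enclosing ellipsoid SDP and deletes points at random according to the dual weights. As they point out, the analysis is delicate because the programs being solved are not relaxations of the problem of enclosing the inliers. This suggests looking for a program that is one.

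\begin{tcolorbox}
\begin{question*}
Does the problem of finding a minimum volume $\beta$-conditioned confidence ellipsoid have a convex relaxation that is easy to round?
\end{question*}
\end{tcolorbox}

\subsection{Our Results}

We exhibit such a relaxation, and use it to prove the main theorem of~\cite{GSSV25} (Theorems~1.1 and~2.7 there).

\begin{theorem}[Competing with $\beta$-conditioned ellipsoids]\label{thm:main}
Let $\alpha,\gamma\in(0,1)$ and $\beta\ge1$. There is a deterministic algorithm that, given $n$ points $A\subset\R^d$, runs in time $\poly(n,d)\cdot\TSDP$ and outputs an ellipsoid $\widehat E$ with
\begin{equation}\label{eq:main}
|\widehat E\cap A|\ge\Big(1-\frac{2\alpha}{\gamma}\Big)n
\qquad\text{and}\qquad
\vol(\widehat E)\le(4\beta)^{2\gamma(d+1)}\cdot\vol(E^\star)
\end{equation}
for every $\beta$-conditioned ellipsoid $E^\star$, of arbitrary center, such that $|E^\star\cap A|\ge(1-\alpha)n$.
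\end{theorem}

Here $\TSDP$ is the time to compute one minimum volume enclosing ellipsoid, with a free center or centered at the origin, for at most $n$ points in dimension at most $d+1$. We keep two conventions of~\cite{GSSV25}: numerical computations, including this one, are treated as exact, and the output may be a flat ellipsoid of volume zero. In particular, if $S$ lies in a hyperplane, then $\MVEE(S)$ denotes a flat ellipsoid containing $S$.

\paragraph{What becomes simpler.} The proof in~\cite{GSSV25} derives the dual SDP and its complementary slackness conditions, transfers them between dimensions $d$ and $d+1$ by Schur complements, and applies the geometric Brascamp--Lieb inequality. It then controls the random deletions with a martingale and two Chebyshev bounds, duplicating points and repeating the process as needed. None of these steps appears here. Our proof consists of three elementary lemmas and Markov's inequality. Apart from the SDP solver, it quotes only the general fact that a convex function which can be evaluated can also be minimized (Fact~\ref{fact:gls}).

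We do not claim a better running time. Also, our algorithm takes $\beta$ as a parameter, as the theorem allows, whereas the algorithm of~\cite{GSSV25} does not need it. Appendix~\ref{app:beta}, which is not used for Theorem~\ref{thm:main}, removes this parameter for rational inputs.

\subsection{Technical Overview}

Call the points in $E^\star$ \emph{inliers} and the rest \emph{outliers}. For this overview, suppose that $E^\star$ is centered at the origin and that every point lies in the dilate $R\,E^\star$, where $R=4\beta$.

\paragraph{Shrinking in place of deleting.} An outlier lands inside $E^\star$ once it is divided by $R$. So dividing a point by $R$ is as good as deleting it, and it is an operation that can be done fractionally. For $x\in[0,1]^n$, let $\Phi(x)$ be the least volume of an origin-centered ellipsoid that contains all the points $R^{-x_i}a_i$. The indicator vector $x^\star$ of the outliers has $\Phi(x^\star)\le\vol(E^\star)$. Thus minimizing $\Phi(x)$ subject to $\sum_ix_i\le\alpha n$ is a relaxation of our problem.

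\paragraph{Threshold rounding.} At most $\alpha n/\gamma$ coordinates of a feasible $x$ exceed $\gamma$. Every other point was shrunk by a factor of at most $R^\gamma$, so dilating the ellipsoid by $R^\gamma$ covers all of them. This multiplies the volume by $R^{\gamma d}$, which is the trade-off in \eqref{eq:main}.

\paragraph{Convexity.} Two origin-centered ellipsoids are axis-parallel in a common basis. Taking geometric means of corresponding axes gives a third ellipsoid, and Cauchy--Schwarz shows that this one certifies $\Phi(\frac{x+y}2)\le\sqrt{\Phi(x)\Phi(y)}$. Hence $\log\Phi$ is convex and the relaxation can be solved efficiently.

We remove the two assumptions as in~\cite{GSSV25}. The unknown center is handled by lifting each point $a$ to $(a,1)\in\R^{d+1}$, and distant points by restricting to a ball around a guessed inlier.

\subsection{Related Work}

\paragraph{Confidence ellipsoids.} The closest work is~\cite{GSSV25}, which contains the only earlier proof of the theorem that we know. The two arguments are related as follows. The Brascamp--Lieb step in their Lemma~1.5 amounts to the inequality $\log_R\Phi(x)\ge\log_R\Phi(0)-\sum_iw_ix_i$, where $w$ is the optimal dual solution. In other words, it identifies a subgradient of our objective. Minimizing the objective directly makes both the subgradient and the deletion process unnecessary.

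\paragraph{Convex surrogates.} Gotoh and Takeda~\cite{GT08} convexify \eqref{eq:problem} by replacing a quantile of the squared ellipsoidal norms with an average over their upper tail. Zhang~\cite{Zha26} bounds the resulting loss in volume in terms of the ratio between these two quantities. Such programs charge an uncovered point linearly in its squared norm, while ours charges it the logarithm of its norm.

\paragraph{Origins of the ingredients.} The tools we use are classical; what is new, as far as we know, is the relaxation and its use for this theorem. The interpolating ellipsoid in Lemma~\ref{lem:convex} is the matrix geometric mean of Pusz and Woronowicz~\cite{PW75}; see~\cite{GK26} for a recent use of such mean ellipsoids. The inequality it satisfies underlies the geodesic convexity of Tyler's and other M-estimators of scatter~\cite{Wie12,DT16}. Through duality, Lemma~\ref{lem:convex} also follows from the convexity of $t\mapsto\log\det\sum_ie^{t_i}v_iv_i^\top$, which Barthe~\cite{Bar98} used and Hardt and Moitra~\cite{HM13} applied to robust subspace recovery. The lifting identity in Lemma~\ref{lem:lift} is well known~\cite{Tit75,KT93}, and we include a proof by symmetry. Threshold rounding is familiar from covering and facility location problems~\cite{Hoc82,LV92}.

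\section{Algorithm and Analysis}\label{sec:algorithm}

Write $D=d+1$. By a \emph{centered ellipsoid} we mean a full-dimensional ellipsoid $F\subset\R^D$ centered at the origin, and $\norm{\cdot}_F$ denotes the norm whose unit ball is $F$.

\subsection{The Convex Relaxation}

Fix $R>1$, an integer $k\ge0$, and points $a_1,\dots,a_m\in\R^d$ that do not lie in a hyperplane. The lifted points $v_i=(a_i,1)$ then span $\R^D$. For $x\in\R^m$, say that a centered ellipsoid $F$ \emph{fits} $x$ if $\norm{v_i}_F\le R^{x_i}$ for all $i$, that is, if it contains every $R^{-x_i}v_i$. Define
\[
\Phi(x)=\inf\{\vol(F): F\text{ fits }x\},\qquad f(x)=\frac1D\log_R\Phi(x).
\]
We have $\Phi(x)>0$, since any $F$ that fits $x$ contains the full-dimensional polytope $\mathrm{conv}\{\pm R^{-x_i}v_i\}$. One call to the SDP solver evaluates $f(x)$. Our relaxation is
\begin{equation}\label{eq:relax}
\min_{x\in P}f(x),\qquad\text{where }P=\Big\{x\in[0,1]^m:\sum_ix_i\le k\Big\}.
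\end{equation}

\begin{lemma}[Convexity]\label{lem:convex}
The function $f:\R^m\to\R$ is convex and $1$-Lipschitz in the $\ell_\infty$ norm.
\end{lemma}

\begin{proof}
If $F$ fits $x$ and $\delta=\norm{x-y}_\infty$, then $R^\delta F$ fits $y$. Hence $f(y)\le f(x)+\delta$.

Now let $F$ fit $x$ and let $G$ fit $y$. Two positive definite quadratic forms can be diagonalized together, so after a volume-preserving linear change of coordinates we have $\norm z_F^2=\sum_jp_jz_j^2$ and $\norm z_G^2=\sum_jq_jz_j^2$. Define a centered ellipsoid $H$ by $\norm z_H^2=\sum_j\sqrt{p_jq_j}\,z_j^2$. Then $\vol(H)=\sqrt{\vol(F)\vol(G)}$, and by Cauchy--Schwarz,
\[
\norm{v_i}_H^2\le\norm{v_i}_F\,\norm{v_i}_G\le R^{x_i+y_i}\qquad\text{for all }i.
\]
So $H$ fits $(x+y)/2$. Taking infima over $F$ and $G$ gives $f(\frac{x+y}2)\le\frac12(f(x)+f(y))$. As $f$ is continuous, it is convex.
\end{proof}

We can therefore solve \eqref{eq:relax} by general convex optimization. The following is a special case of a theorem of Gr\"otschel, Lov\'asz and Schrijver, whose original form is recalled in Appendix~\ref{app:gls}.

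\begin{fact}[{Convex minimization~\cite[Theorem~4.3.13]{GLS88}}]\label{fact:gls}
Given $\eps\in(0,1)$ and an evaluation oracle for any convex function $f:\R^m\to\R$ that is $1$-Lipschitz in $\ell_\infty$, a deterministic algorithm finds $x\in P$ with $f(x)\le\min_Pf+\eps$ using $\poly(m,\log(1/\eps))$ steps and oracle calls.
\end{fact}

\subsection{Volume Approximation}

For $S\subset\R^d$, let $V(S)$ be the infimum of the volumes of the centered ellipsoids that contain $S\times\{1\}$. Up to a constant, this is the volume we care about.

\begin{lemma}[Lifting]\label{lem:lift}
There is a constant $c_d>0$ such that $V(S)=c_d\,\vol(\MVEE(S))$ for every compact $S\subset\R^d$.
\end{lemma}

\begin{proof}
Let $B$ be the unit ball of $\R^d$ and set $c_d=V(B)/\vol(B)$, which is positive because $B\times\{1\}$ spans $\R^D$. For a full-dimensional ellipsoid $E=TB+b$, the linear map $(z,s)\mapsto(Tz+sb,s)$ has determinant $\det T$ and takes $B\times\{1\}$ onto $E\times\{1\}$. Thus $V(E)=c_d\,\vol(E)$.

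If $S$ lies in a hyperplane, both sides of the claim are zero. Otherwise, taking $E=\MVEE(S)$ gives $V(S)\le V(E)=c_d\,\vol(\MVEE(S))$. Conversely, if a centered ellipsoid $F$ contains $S\times\{1\}$, then its slice $E=\{z:(z,1)\in F\}$ is an ellipsoid containing $S$, so $\vol(F)\ge V(E)=c_d\,\vol(E)\ge c_d\,\vol(\MVEE(S))$.
\end{proof}

\begin{lemma}[Relaxation and rounding]\label{lem:round}
Let $E^\star$ be an ellipsoid with center $c$. Suppose that $a_1,\dots,a_m$ all lie in $c+R(E^\star-c)$ and that at most $k$ of them lie outside $E^\star$. If $f(x)\le\min_Pf+\gamma$, then $S=\{a_i:x_i\le\gamma\}$ satisfies
\[
\vol(\MVEE(S))\le R^{2\gamma D}\,\vol(E^\star).
\]
\end{lemma}

\begin{proof}
Let $x^\star\in P$ be the indicator vector of the outliers, and let $F$ be any centered ellipsoid containing $E^\star\times\{1\}$. Each inlier has $\norm{v_i}_F\le1$. Each outlier can be written as $a_i=c+Ru$ with $c\pm u\in E^\star$, so
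\[
\norm{v_i}_F=\Big\lVert\tfrac{R+1}2\,(c+u,1)-\tfrac{R-1}2\,(c-u,1)\Big\rVert_F\le\tfrac{R+1}2+\tfrac{R-1}2=R .
\]
Thus $F$ fits $x^\star$, and therefore
\begin{equation}\label{eq:value}
\Phi(x^\star)\le V(E^\star).
\end{equation}
Next, if $G$ fits $x$, then $R^\gamma G$ contains $S\times\{1\}$. Together with $f(x)\le f(x^\star)+\gamma$, this gives
\begin{equation}\label{eq:round}
V(S)\le R^{\gamma D}\,\Phi(x)\le R^{2\gamma D}\,\Phi(x^\star).
\end{equation}
So $V(S)\le R^{2\gamma D}\,V(E^\star)$, and Lemma~\ref{lem:lift} finishes the proof.
\end{proof}

\subsection{Algorithmic Guarantee}

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Shrink and Round}\end{center}
\textbf{Input:} points $A=\{a_1,\dots,a_n\}\subset\R^d$, parameters $\alpha,\gamma\in(0,1)$ and $\beta\ge1$\\
\textbf{Output:} an ellipsoid $\widehat E\subset\R^d$
\begin{enumerate}
\item Set $R=4\beta$, $k=\lfloor\alpha n\rfloor$ and $m=n-k$.
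\item For each $p\in[n]$:
\begin{enumerate}
\item Let $A_p$ consist of the $m$ points of $A$ nearest to $a_p$, breaking ties arbitrarily. If $A_p$ lies in a hyperplane, return the flat ellipsoid $\MVEE(A_p)$.
\item Solve \eqref{eq:relax} for the points of $A_p$ to additive error $\gamma$, obtaining $x\in P$.
\item Let $S_p=\{a_i\in A_p:x_i\le\gamma\}$.
\end{enumerate}
\item Return the ellipsoid of least volume among $\MVEE(S_1),\dots,\MVEE(S_n)$.
\end{enumerate}
\end{tcolorbox}
\caption{Finding a confidence ellipsoid by threshold rounding.}
\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\gamma\le2\alpha$, a single point satisfies \eqref{eq:main}. Otherwise we run the algorithm in Figure~\ref{fig:alg}. An ellipsoid returned in step 2(a) has volume zero and covers at least $(1-\alpha)n$ points, so assume that the algorithm reaches step~3.

\emph{Coverage.} A vector in $P$ has at most $k/\gamma$ coordinates larger than $\gamma$. So for every $p$,
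\[
|S_p|\ge n-k-k/\gamma\ge(1-2\alpha/\gamma)\,n .
\]

\emph{Volume.} Let $E^\star$ have center $c$ and shortest semi-axis $\rho$, so that $B(c,\rho)\subseteq E^\star\subseteq B(c,\beta\rho)$. Choose $p$ with $a_p\in E^\star$. There are at least $m$ inliers, all within distance $2\beta\rho$ of $a_p$. Hence
\[
A_p\subseteq B(a_p,2\beta\rho)\subseteq B(c,3\beta\rho)\subseteq c+R(E^\star-c).
\]
There are at most $k$ outliers, so Lemma~\ref{lem:round} gives $\vol(\widehat E)\le\vol(\MVEE(S_p))\le(4\beta)^{2\gamma(d+1)}\vol(E^\star)$.

\emph{Running time.} If $k=0$, then $P=\{0\}$ and step 2(b) is trivial. Otherwise $\gamma>\alpha\ge1/n$, so by Lemma~\ref{lem:convex} and Fact~\ref{fact:gls}, step 2(b) takes $\poly(n)$ steps and evaluations of $f$. Each evaluation is one SDP, and the total time is $\poly(n,d)\cdot\TSDP$.
\end{proof}

\appendix

\section{Algorithm Details}

\subsection{The form of the convex minimization theorem}\label{app:gls}

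Theorem~4.3.13 of~\cite{GLS88} is phrased with a tolerance at the boundary. Its input is a convex body $K\subset\R^m$ given by a membership oracle and by inscribed and circumscribed balls, a convex function $f:\R^m\to\R$ whose values can be queried to any accuracy, and a rational $\delta>0$. In deterministic oracle-polynomial time, it finds a point $y$ within distance $\delta$ of $K$ such that $f(y)\le f(z)+\delta$ whenever $B(z,\delta)\subseteq K$.

For Fact~\ref{fact:gls} we may assume $k\ge1$ and, after subtracting a constant, $f(0)=0$. Then $B(x^\circ,\frac1{4m})\subseteq P\subseteq B(0,m)$ for $x^\circ=\frac1{2m}(1,\dots,1)$. Apply the theorem to $K=P$ with $\delta\le\eps/(8m+1)$, and put $\theta=4m\delta$. If $\bar x$ minimizes $f$ on $P$, then $z=(1-\theta)\bar x+\theta x^\circ$ satisfies $B(z,\delta)\subseteq P$ and $\norm{z-\bar x}_\infty\le\theta$. Likewise, $x=(y+\theta x^\circ)/(1+\theta)$ lies in $P$ and $\norm{x-y}_\infty\le\theta$. Hence $f(x)\le f(\bar x)+2\theta+\delta\le f(\bar x)+\eps$.

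\subsection{Unknown condition number}\label{app:beta}

For rational inputs, trying powers of two for $\beta$ yields one ellipsoid that competes with every condition number at once. After rescaling, we may take the coordinates to be integers.

\begin{proposition}
Let $A\subset\mathbb Z^d$ with $\norm{a_i}_2\le2^L$ for all $i$, where $L\ge1$. Given only $A$, $\alpha$ and $\gamma$, one can deterministically find in time $\poly(n,d,L)\cdot\TSDP$ an ellipsoid that covers at least $(1-4\alpha/\gamma)n$ points and satisfies the volume guarantee of Theorem~\ref{thm:main} for all $\beta\ge1$ simultaneously.
\end{proposition}

\begin{proof}
If $\gamma\le4\alpha$, return a point, and if $\alpha<1/n$, return $\MVEE(A)$. Otherwise $\gamma>1/n$. Let $J=\lceil(L+1+\log_2d)/\gamma\rceil$. Run the algorithm in Figure~\ref{fig:alg} with $\gamma/2$ in place of $\gamma$ and with each of $1,2,4,\dots,2^J$ in place of $\beta$, and return the smallest output. Coverage and running time follow from Theorem~\ref{thm:main}. If $\beta\le2^J$, some run uses a value in $[\beta,2\beta)$ and achieves the factor $(8\beta)^{\gamma D}\le(4\beta)^{2\gamma D}$.

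Suppose that the volume bound fails for some $\beta$-conditioned $E^\star$ with $\beta>2^J$. Consider the last run, where $R=2^{J+2}$, and an index $p$ with $a_p\in E^\star$. Write $4\beta=R^s$ with $s>1$, and let $x^\star$ indicate the outliers in $A_p$. The proof of \eqref{eq:value}, with $R^s$ in place of $R$, gives $\Phi(sx^\star)\le V(E^\star)$. Since the bound fails, $\Phi(0)=V(A_p)\ge V(S_p)>R^{2\gamma sD}\,V(E^\star)$. Thus $f(sx^\star)<f(0)-2\gamma s$, and convexity gives $f(x^\star)<f(0)-2\gamma$. Now \eqref{eq:round}, with $\gamma/2$ in place of $\gamma$, yields $V(S_p)\le R^{-\gamma D}\,V(A_p)$. By Lemma~\ref{lem:lift} and the choice of $J$,
\[
\vol(\MVEE(S_p))\le R^{-\gamma D}\,2^{(L+1)d}<d^{-d}\le1/d!\,.
\]
A full-dimensional simplex with integer vertices has volume at least $1/d!$, so $S_p$ lies in a hyperplane. The output then has volume zero, a contradiction.
\end{proof}

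\end{document}
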